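\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\ri}{{\rm i}}
\newcommand{\re}{{\rm e}}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\Vh}{\mathcal{V}_h}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
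\newcommand{\bv}{\mathbf{v}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}

\begin{document}

\title{Wavenumber-explicit iteration counts for the Helmholtz $h$-BEM on smooth nontrapping obstacles in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study GMRES applied to the standard combined-field integral equation for sound-soft scattering by a $C^\infty$ nontrapping obstacle in $\R^3$. The coupling parameter is positive and comparable to the wavenumber $k$, and the equation is discretised by the Galerkin method in an $L^2$-orthonormal basis. We identify a geometric quantity $M(k)$ that governs the number of iterations for large $k$. Let $\alpha>0$ be arbitrary. With a sufficiently large, fixed number of points per wavelength, $O(M(k)k^{\alpha})$ iterations reach any fixed tolerance. Conversely, refine the mesh by a factor $\log^3k$ and perturb the entries of the linear system randomly by $k^{-b}$, with $b$ arbitrarily large. Then, for almost every incident plane wave, the relative residual after $M(k)k^{-\alpha}$ iterations tends to one in probability.

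If the highest order of contact of a straight line with the boundary is $2$, $3$, $4$, or $5$, then $M(k)$ is comparable to $k^{1/3}$, $k^{2/5}$, $k^{3/7}$, or $k^{4/9}$, respectively. If the boundary contains a ruled piece, it is comparable to $k^{1/2}$. In particular, the exponent $1/3$ of Galkowski, M\"uller, and Spence is valid, stably under such perturbations, if and only if the boundary has strictly positive curvature.

\medskip
\noindent\textbf{Keywords:} Helmholtz equation, high frequency, boundary element method, GMRES, nontrapping, quasimodes

\medskip
\noindent\textbf{AMS Subject Classifications:} 35J05, 65F10, 65N22, 65N38
\end{abstract}

\section{Introduction}

Scattering of a time-harmonic wave by a sound-soft obstacle $\Omega\subset\R^3$ is modelled by the Helmholtz equation $\Delta u+k^2u=0$ outside $\Omega$, with $u=0$ on $\Gamma:=\partial\Omega$. It is usually computed from the combined-field integral equation
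\begin{equation}\label{eq:bie}
A'_{k,\eta}v=f_{k,\eta},\qquad A'_{k,\eta}:=\tfrac12I+D'_k-\ri\eta S_k ,
\end{equation}
where $S_k$ and $D'_k$ are the single-layer and adjoint double-layer operators. Galkowski, M\"uller, and Spence \cite{GMS} posed two questions about the Galerkin discretisation of \eqref{eq:bie} with meshwidth $h$. The first asks how small $h$ has to be. For smooth nontrapping obstacles it is now known that $hk$ sufficiently small is enough \cite{GS,GRS}. The subject of this paper is the second question.
\begin{itemize}
\item[Q.] How many GMRES iterations does the Galerkin system need as $k\to\infty$?
\end{itemize}

Throughout, $k$ is large and $\eta\sim k$; in particular $\eta>0$. Here $a\lesssim b$ means $a\le Cb$ with $C$ independent of $k$ and $h$, and $a\sim b$ means $a\lesssim b\lesssim a$.

\paragraph{Summary of the upper bound and its context.}
It is proved in \cite{GMS} that $O(k^{1/3})$ iterations suffice when $\Gamma$ is analytic with strictly positive curvature. The proof combines the coercivity of $A'_{k,\eta}$ \cite{SKS} with a field-of-values estimate \cite{BGTy}. It cannot cover all nontrapping obstacles, since uniform coercivity fails for some of them \cite{CSGS}. We prove an upper bound for every smooth nontrapping obstacle (Theorem \ref{thm:upper}). It is expressed through a number $M(k)$, between constant multiples of $k^{1/3}$ and $k^{1/2}$, that measures how many nearly straight geodesic segments $\Gamma$ contains.

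\paragraph{Summary of the lower bound and its context.}
The evidence in \cite{GMS} that $k^{1/3}$ is sharp is numerical, and comes from a sphere and an ellipsoid. We prove that $M(k)$ has the right power of $k$ for every smooth nontrapping obstacle and almost every incident plane wave (Theorem \ref{thm:lower}). This result needs a mesh that is finer by a logarithmic factor. It also needs a nondegeneracy condition on the linear system, which we verify after a random perturbation of arbitrarily high algebraic order in $1/k$. In this setting, every connected non-convex obstacle needs at least $k^{2/5-o(1)}$ iterations, and every obstacle with a flat or cylindrical piece, convex or not, needs at least $k^{1/2-o(1)}$.

\subsection{Formulation of the problem}

\subsubsection{Geometric definitions}

Let $\Omega\subset\R^3$ be bounded and open, with $C^\infty$ boundary $\Gamma$, outward unit normal $n$, and connected exterior $\Omega_+$. We call $\Omega$ \emph{nontrapping} if, for each ball $B\supset\overline\Omega$, all generalised billiard trajectories that start in $\Omega_+\cap B$ leave $B$ within a bounded time; see \cite[Definition 1.1]{BSW}. We call $\Gamma$ \emph{curved} if its second fundamental form is definite everywhere.

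Let $T^1\Gamma$ be the unit tangent bundle of $\Gamma$. It carries the Liouville measure $|\cdot|$ (area times angle), which is invariant under the geodesic flow $\varphi_s$. For $q\in T^1\Gamma$, let $x_q(s)$ be the geodesic with initial data $q$, and define its normal curvature by $x_q''=-\kappa_q(s)\,n(x_q)$.

\begin{definition}[The quantity $M(k)$]\label{def:M}
For $R>0$ let
\[
U(k,R):=\big\{q\in T^1\Gamma:\ |\kappa_q(s)|\le k/R^3\ \text{ for all } |s|\le R^2/k\big\},
\]
and let
\[
M=M(k):=\sup\big\{R>0:\ |U(k,R)|\ge R^3/k^2\big\}.
\]
\end{definition}

The set $U(k,R)$ shrinks as $R$ grows. Hence $|U(k,R)|\ge R^3/k^2$ holds for all $R<M$ and fails for all $R>M$.

\begin{definition}[Order of contact]
The \emph{order of contact} of $q$ is two plus the order of vanishing of $\kappa_q$ at $s=0$. Its supremum over $T^1\Gamma$ is denoted by $\nu(\Gamma)$.
\end{definition}

By Taylor's formula, this is the order to which the distance to $\Gamma$ vanishes along the tangent line determined by $q$. Note that $\nu(\Gamma)=2$ if and only if $\Gamma$ is curved.

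\subsubsection{The integral equation and its discretisation}

With $\Phi_k(x,x'):=\re^{\ri k|x-x'|}/(4\pi|x-x'|)$, the operators $S_k$ and $D_k'$ on $L^2(\Gamma)$ have kernels $\Phi_k$ and $\partial\Phi_k/\partial n(x)$. For the incident wave $\re^{\ri ka\cdot x}$, $a\in\Sp$, the normal derivative of the total field solves \eqref{eq:bie} with
\[
f_{k,\eta}:=\ri\,(k\,a\cdot n-\eta)\,\re^{\ri ka\cdot x};
\]
see \cite{CGLS}. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Gamma)$, and abbreviate $S:=S_k$, $D':=D_k'$, $A:=A'_{k,\eta}$, and $A_0:=A-\frac12I$.

\begin{assumption}[The space $\Vh$]\label{ass:V}
$\Vh\subset L^2(\Gamma)$ has finite dimension $N$, and the orthogonal projection $P_h$ onto $\Vh$ satisfies $\|(I-P_h)w\|\lesssim h\|w\|_{H^1(\Gamma)}$.
\end{assumption}

This assumption, which is in force throughout, holds for piecewise polynomials on shape-regular meshes. Let $A_h:=P_hA|_{\Vh}$. The Galerkin equation $A_hv_h=P_hf_{k,\eta}$, written in an \emph{orthonormal} basis of $\Vh$, is a linear system $\bA\bv=\bff$. For piecewise constants this only means normalising the basis functions. For a general basis it amounts to preconditioning by the mass matrix and running GMRES in the $L^2(\Gamma)$ inner product. We identify matrices with operators on $\Vh$. Recall that the $m$th GMRES residual for a matrix $X$ satisfies
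\begin{equation}\label{eq:gmres}
\|\br_m\|_2=\min\big\{\|p(X)\br_0\|_2:\ \deg p\le m,\ p(0)=1\big\}.
\end{equation}

\subsection{Statement of the main results and discussion}

\begin{theorem}[Upper bound on the number of iterations]\label{thm:upper}
Let $\Omega$ be nontrapping and $\eta\sim k$. There is $c>0$, and for each $\alpha>0$ there are $C,k_0>0$, such that the following holds. Let $k\ge k_0$, $hk\le c$, $\|\bE\|_2\le c$, and $0<\varepsilon<1$. Then GMRES applied to $\bA+\bE$, with any right-hand side and initial guess, satisfies
\[
\|\br_m\|_2\le\varepsilon\|\br_0\|_2\qquad\text{whenever}\qquad m\ge C\,M(k)\,k^{\alpha}\log(2/\varepsilon).
\]
In particular this holds for $\bE=0$.
\end{theorem}

\begin{theorem}[Lower bound under small perturbations]\label{thm:lower}
Let $\eta\sim k$. For almost every $a\in\Sp$, and all $\alpha,b>0$, the following holds. Let $k\to\infty$ with
\[
hk\le(\log k)^{-3},\qquad N\le k^b,\qquad k^{-b}\le\sigma\le (kN)^{-1}.
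\]
Let the entries of the matrix $\bE$ and the vector $\be$ be independent and uniformly distributed in the complex disc of radius $\sigma$ about $0$. Apply GMRES, with initial guess zero, to $(\bA+\bE)\bv=\bff+\be$. Then
\[
\frac{\|\br_m\|_2}{\|\br_0\|_2}\longrightarrow1\quad\text{in probability},\qquad\text{where } m=\lfloor M(k)\,k^{-\alpha}\rfloor .
\]
\end{theorem}

\begin{proposition}[The size of $M(k)$]\label{prop:M}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\Gamma$ we have $k^{1/3}\lesssim M(k)\lesssim k^{1/2}$.
\item[(b)] If $\nu(\Gamma)\le\nu<\infty$, then $M(k)\lesssim k^{(\nu-1)/(2\nu-1)}$.
\item[(c)] If $\nu(\Gamma)\ge\nu$ with $\nu\in\{3,4,5\}$, then $M(k)\gtrsim k^{(\nu-1)/(2\nu-1)}$.
\item[(d)] If $\Gamma$ contains a ruled piece, i.e.\ a nonempty open set smoothly foliated by straight segments, then $M(k)\sim k^{1/2}$.
\end{enumerate}
\end{proposition}

Together these results give the following iteration counts, up to factors $k^{\pm\alpha}$ and with the lower bounds understood as in Theorem \ref{thm:lower}.
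\[
\begin{array}{c||c|c|c|c|c}
\Gamma&\text{curved}&\nu(\Gamma)=3&\nu(\Gamma)=4&\nu(\Gamma)=5&\text{ruled piece}\\\hline
\text{iterations}&k^{1/3}&k^{2/5}&k^{3/7}&k^{4/9}&k^{1/2}
\end{array}
\]
Thus the curvature hypothesis of \cite{GMS} is necessary and sufficient for the exponent $1/3$ to hold stably. It is classical that a generic surface has $\nu(\Gamma)\le5$ (see, e.g., \cite{Ar}), so the first four columns cover generic nontrapping obstacles.

\begin{remark}[How sharp are the results?]\label{rem:sharp}
The two theorems leave a gap of $k^{o(1)}$. In the setting of \cite{GMS}, the upper bound proved there has no such loss, and it allows any uniformly well-conditioned basis.

We do not prove an unconditional lower bound for the unperturbed system. Randomness is used only to ensure that the eigenvalue gaps, the reciprocals of the eigenvalue condition numbers, and the eigencomponents of the right-hand side are at least $k^{-C}$. The conclusion of Theorem \ref{thm:lower} holds for $\bA\bv=\bff$ itself whenever this is so (Lemma \ref{lem:det}).

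For nontrapping $\Omega$, the perturbation can also be moved into a preconditioner. Take a sample $(\bE,\be)$ for which GMRES stagnates, and a unitary $\mathbf Q=I+O(\|\be\|_2/\|\bff\|_2)$ mapping $\bff+\be$ to a multiple of $\bff$. Put $\mathbf C:=\bA^{-1}\mathbf Q(\bA+\bE)\mathbf Q^*$. By \eqref{eq:norms} and Lemma \ref{lem:axis}, $\mathbf C=I+O(N\sigma)$. GMRES for the \emph{exact} system, right-preconditioned by $\mathbf C$, has the same relative residuals as for the perturbed system.
\end{remark}

\begin{remark}[The main ideas behind the proofs]
Heuristically, a wave packet of length $R^2/k$ and width $R/k$ that runs along $\Gamma$ is amplified by $kS$ by a factor $R$, and there are about $k^2|U(k,R)|/R^2$ such packets. So $M$ is the level at which the number of large singular values of $A$ equals their size.

For the upper bound, coercivity is replaced by resolvent estimates on the negative real axis and on most of the left half-plane. We also show that $A$ is the sum of an operator of norm $Mk^{o(1)}$ and one of rank $Mk^{o(1)}$. The costs of these two parts to GMRES turn out to add rather than multiply.

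For the lower bound, we construct many whispering-gallery quasimodes of $A$ at each point of the imaginary axis up to height almost $M$. For a nondegenerate system they force a residual polynomial of degree $Mk^{-\alpha}$ to behave near the origin like a polynomial of bounded degree. Such a polynomial cannot reduce the residual of a plane wave, because of the rays near the shadow boundary.
\end{remark}

\begin{remark}[Comparison to previous results]
Apart from \cite{GMS}, the closest work is \cite{MGSS}. It bounds the iteration count for strongly trapping obstacles by a ``cluster plus outliers'' argument, under assumptions on the eigenvalues. The exponents $(\nu-1)/(2\nu-1)$ correspond to those in Comech's estimates for Fourier integral operators with one-sided folds \cite{Co}. Random perturbations were used to obtain \emph{upper} bounds for GMRES in \cite{SSZ}. The sources of the techniques we borrow are given where they are used.
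\end{remark}

\paragraph{Outline of the paper.}
Section \ref{sec:recap} recalls known estimates and proves Proposition \ref{prop:M}. Section \ref{sec:res} contains the resolvent estimates. Theorem \ref{thm:upper} is proved in \S\ref{sec:upper}. Theorem \ref{thm:lower} is proved in \S\ref{sec:lower}, using quasimodes constructed in \S\ref{sec:qm}.

\section{Recap of known bounds, and proof of Proposition \ref{prop:M}}\label{sec:recap}

By \cite[Appendix A]{HT} (see also \cite[Theorem 2.1]{GMS}),
\begin{equation}\label{eq:norms}
\|S\|\lesssim k^{-1/2}\log k,\qquad\|D'\|\lesssim k^{1/4}\log k .
\end{equation}
If $\chi\in C_c^\infty(-2,2)$ equals $1$ near $[-1,1]$, then \cite[Theorem 5.1]{GS} states that $I-\chi(-k^{-2}\Delta_\Gamma)$, composed with $D'$ or with $kS$, has $L^2\to H^1$ norm $O(k)$. Thus
\begin{equation}\label{eq:HF}
\big\|\big(I-\chi(-k^{-2}\Delta_\Gamma)\big)A_0\big\|_{L^2(\Gamma)\to H^1(\Gamma)}\lesssim k .
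\end{equation}
Since also $\|\chi(-k^{-2}\Delta_\Gamma)\|_{L^2\to H^1}\lesssim k$, Assumption \ref{ass:V} gives
\begin{equation}\label{eq:proj}
\|(I-P_h)A_0\phi\|\lesssim hk\,\big(\|A\phi\|+\|\phi\|\big)\qquad\text{for all }\phi\in L^2(\Gamma).
\end{equation}

Let $u$ be an outgoing solution of the Helmholtz equation in $\Omega_+$. Then $\Im(\partial_n^+u,u)\ge0$. On a sphere $|x|=R_0$ enclosing $\overline\Omega$, \cite[Lemma 2.1]{CM} gives
\begin{equation}\label{eq:CM}
\int_{|x|=R_0}R_0\big(2|\partial_ru|^2+k^2|u|^2-|\nabla u|^2\big)-2kR_0\Im(\bar u\,\partial_ru)+2\Re(\bar u\,\partial_ru)\ \le\ 0 .
\end{equation}
If $\Omega$ is nontrapping, then by \cite[Theorem 1.4]{BSW}
\begin{equation}\label{eq:DtN}
\|\partial_n^+u\|\lesssim\|\nabla_\Gamma u\|+k\|u\| .
\end{equation}

Finally, we use the Landau--Kolmogorov inequality $|g^{(j)}|\le C_J\ell^{-j}(\sup|g|+\ell^J\sup|g^{(J)}|)$, $j\le J$, on an interval of length $\ell$. Suppose that all derivatives of $g$ are bounded independently of $k$, that $\ell\lesssim k^{-\tau}$ for a fixed $\tau>0$, and that $\beta\ge1/k$. Taking $J$ large gives, on the interval,
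\begin{equation}\label{eq:LK}
|g|\lesssim\beta\quad\Longrightarrow\quad|g^{(j)}|\lesssim\beta\ell^{-j}\ \text{ for every fixed }j .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:M}]
(a) If $R=ck^{1/3}$ with $c$ small, then $U(k,R)=T^1\Gamma$, which gives the lower bound. Let $T:=3\operatorname{diam}\Gamma$. A curve of length $T$ with curvature at most $1/T$ has endpoints at least $T/2$ apart. Therefore
\begin{equation}\label{eq:T}
\text{no geodesic has }|\kappa_q|\le1/T\text{ throughout an interval of length }T,
\end{equation}
and $U(k,(Tk)^{1/2})$ is empty for large $k$.

(b) By compactness and Taylor's theorem, $\max_{|s|\le\ell}|\kappa_q(s)|\gtrsim\ell^{\nu-2}$, uniformly in $q$ and $\ell\le T$. So $U(k,R)\ne\emptyset$ implies $(R^2/k)^{\nu-2}\lesssim k/R^3$, that is, $R^{2\nu-1}\lesssim k^{\nu-1}$.

(c) Take flow-box coordinates $(s,v)\in\R\times\R^2$ on $T^1\Gamma$, centred at a point with order of contact at least $\nu$. For some $\xi\in\R^2$, the normal curvature is $\xi\cdot v+O(|s|^{\nu-2}+|s||v|+|v|^2)$. Let $\ell:=k^{-1/(2\nu-1)}$ and $R:=c\,\ell^{1-\nu}$. Then
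\[
R^2/k=c^2\ell,\qquad k/R^3=c^{-3}\ell^{\nu-2},\qquad R^3/k^2=c^3\ell^{\nu+1}.
\]
For small $c$, the set $U(k,R)$ therefore contains the points with $|s|\le\ell$ and
\[
|v|\le\ell\quad(\nu=3),\qquad|v|\le\ell^2\quad(\nu=4),\qquad|v|\le\ell^2,\ |\xi\cdot v|\le\ell^3\quad(\nu=5).
\]
Each of these sets has measure $\gtrsim\ell^{\nu+1}$, so $M\ge R$ for small $c$.

(d) The unit tangents to the segments contain a two-dimensional submanifold of $T^1\Gamma$ on which $\kappa_q(s)=0$ for $|s|\le s_0$. Its $k^{-1/2}$-neighbourhood has measure $\gtrsim k^{-1/2}$ and lies in $U(k,ck^{1/2})$ for small $c$.
\end{proof}

\section{Resolvent estimates}\label{sec:res}

In this section $X$ denotes either $A$ on $L^2(\Gamma)$, or $A_h+E$ on $\Vh$ with $\|E\|\le1$ and $hk$ sufficiently small.

\begin{lemma}[The left half-plane]\label{lem:left}
We have $k\|S\phi\|+\|A\phi\|\lesssim\|X\phi\|+\|\phi\|$. Moreover, there is $C_1>0$ such that
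\begin{align}
\|(X-z)\phi\|&\ge\tfrac12|\Re z|\,\|\phi\|&&\text{if }-\Re z\ge C_1(1+|z|)^{1/2},\label{eq:left}\\
\|(X+r)\phi\|&\ge(r-C_1r^{1/2})\|\phi\|&&\text{if }r\ge1.\label{eq:left2}
\end{align}
\end{lemma}

Fix $t_0\ge2$ such that \eqref{eq:left} applies to all real $z\le-t_0$.

\begin{lemma}[The negative real axis]\label{lem:axis}
If $\Omega$ is nontrapping and $hk$ and $\|E\|$ are sufficiently small, then $\|(A_h+E+t)^{-1}\|\lesssim(1+t)^{-1}$ for all $t\ge0$.
\end{lemma}

In proving estimates for $A$ we may take $\phi$ smooth. Let $u$ be the single-layer potential of $\phi$, so that
\[
g:=u|_\Gamma=S\phi,\qquad\partial_n^\mp u=(D'\pm\tfrac12I)\phi,
\]
where $-$ denotes the interior trace. Let $\cE:=\int_{|x|<R_0}|\nabla u|^2+k^2|u|^2$, with $R_0$ large and fixed. Let $\cN:=(-\Delta_\Gamma-k^2)_+^{1/2}$, and let $\Pi_\lambda$ be the spectral projection of $\cN$ for $[\lambda,\infty)$.

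Both lemmas follow from the next one, which says that $D'$ is dominated by a square root of $kS$. Its proof combines Morawetz's identity, as in \cite{SKS}, with a Rellich argument in the spirit of \cite{CHT}.

\begin{lemma}\label{lem:key}
For $\lambda\ge1$,
\begin{align}
\|\Pi_\lambda(2\cN g-\phi)\|&\lesssim(k+\lambda)\lambda^{-3/2}\cE^{1/2},\label{eq:ell}\\
\|D'\phi\|^2+\cE&\lesssim\|\phi\|\big(\|\phi\|+k\|S\phi\|\big).\label{eq:sub}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:left} using Lemma \ref{lem:key}]
Since $\eta\|S\phi\|\le\|A\phi\|+\|\phi\|+\|D'\phi\|$, \eqref{eq:sub} gives $k\|S\phi\|\lesssim\|A\phi\|+\|\phi\|$. For $\phi\in\Vh$ we have $A\phi=A_h\phi+(I-P_h)A_0\phi$, and the first claim follows from \eqref{eq:proj}.

Next, $\Im(S\phi,\phi)=\Im(\partial_n^+u,g)\ge0$ and $\eta>0$. Let $\|\phi\|=1$ and $\rho:=\|(X-z)\phi\|$. By \eqref{eq:sub} and the first claim,
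\[
-\Re z\le\rho-\Re(X\phi,\phi)\le\rho+1+\|D'\phi\|\le\rho+C(1+|z|+\rho)^{1/2}.
\]
This implies \eqref{eq:left} and \eqref{eq:left2}, since in both we may assume $\rho\le|z|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:axis} using Lemma \ref{lem:key}]
By \eqref{eq:left} we may take $0\le t\le t_0$. Put
\[
f:=(A+t)\phi=(1+t)\,\partial_n^-u-t\,\partial_n^+u-\ri\eta g .
\]
Since $(\partial_n^-u,g)$ is real, $\Im(f,g)\le-\eta\|g\|^2$, and so $\eta\|g\|\le\|f\|$. Also $(1+t)\phi=f-\partial_n^+u+\ri\eta g$. Hence \eqref{eq:DtN} gives
\[
\|\phi\|\lesssim\|f\|+\|\cN g\| .
\]
Let $\lambda=Kk$ with $K\ge2$. Applying $\Pi_\lambda$ to $(t+\frac12)\phi=f-A_0\phi$ and using \eqref{eq:HF} gives $\|\Pi_\lambda\phi\|\lesssim\|f\|+K^{-1}\|\phi\|$. By Lemma \ref{lem:key},
\[
\|\cN g\|\le\lambda\|g\|+\|\Pi_\lambda\cN g\|\lesssim K\|f\|+\big(K^{-1}+(Kk)^{-1/2}\big)\|\phi\|,
\]
with a constant independent of $K$. Fixing $K$ large, we obtain $\|\phi\|+\|A\phi\|\lesssim\|(A+t)\phi\|$. For $\phi\in\Vh$, \eqref{eq:proj} shows that $(A+t)\phi$ and $(A_h+E+t)\phi$ differ by $O(hk+\|E\|)(\|A\phi\|+\|\phi\|)$, and this difference can be absorbed.
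\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $\psi=\Pi_\lambda\psi$ be smooth. In a collar of $\Gamma$ put $v(x+rn(x)):=\chi(r)(\re^{-|r|\cN}\psi)(x)$, where $\chi$ is a fixed cutoff equal to $1$ near $0$. Then
\[
\int_{\R^3}\nabla u\cdot\nabla\bar v-k^2u\bar v=(\phi,\psi).
\]
The Euclidean metric differs from the product metric on $\R\times\Gamma$ by $O(|r|)$. Replacing the former by the latter changes the left-hand side by at most
\[
C\cE^{1/2}\big(\|r\nabla v\|_{L^2(\R^3)}+k\|rv\|_{L^2(\R^3)}\big)\lesssim\cE^{1/2}(k+\lambda)\lambda^{-3/2}\|\psi\| .
\]
In the product metric, integration by parts gives $2(g,\cN\psi)$ plus terms containing derivatives of $\chi$, which are $O(\re^{-c\lambda})\cE^{1/2}\|\psi\|$. This proves \eqref{eq:ell}.

Let $Y:=\|D'\phi\|+\|\cN g\|$ and $\mathcal Mu:=x\cdot\nabla u-\ri kR_0u+u$. Away from $\Gamma$,
\[
\nabla\cdot\Big[2\Re\big(\overline{\mathcal Mu}\,\nabla u\big)+\big(k^2|u|^2-|\nabla u|^2\big)x\Big]=|\nabla u|^2+k^2|u|^2 .
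\]
The flux through $|x|=R_0$ is nonpositive by \eqref{eq:CM}. Across $\Gamma$, the normal component of the bracket jumps by
$2\Re\big\{\bar\phi\,\big((x\cdot n)D'\phi+x\cdot\nabla_\Gamma g-\ri kR_0g+g\big)\big\}$. Hence
\begin{equation}\label{eq:mor}
\cE\lesssim\|\phi\|\,(Y+k\|g\|).
\end{equation}
Rellich's identity in $\Omega$, with a smooth vector field equal to $n$ on $\Gamma$, gives
\[
\|\partial_n^-u\|^2\le\|\nabla_\Gamma g\|^2-k^2\|g\|^2+C\cE\le\|\cN g\|^2+C\cE .
\]
By \eqref{eq:ell} with $\lambda=k^{2/3}$, we have $\|\cN g\|^2\lesssim k^{4/3}\|g\|^2+\|\phi\|^2+\cE$. By \eqref{eq:norms}, $k^{4/3}\|g\|^2\lesssim k\|g\|\|\phi\|$. Together with \eqref{eq:mor}, these bounds give $Y^2+\cE\lesssim\|\phi\|(\|\phi\|+k\|g\|+Y)$, and \eqref{eq:sub} follows.
\end{proof}

We also need a way of moving functions into $\Vh$ that keeps control of $A\phi$.

\begin{lemma}\label{lem:ritz}
Let $hk$ be sufficiently small, $t\ge t_0$, and $\phi\in L^2(\Gamma)$. Then $\phi_h:=(A_h+t)^{-1}P_h(A+t)\phi$ satisfies $\|\phi-\phi_h\|\lesssim\|(I-P_h)\phi\|$, uniformly in $t$.
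\end{lemma}

\begin{proof}
Let $v:=\phi-\phi_h$. Since $P_h(A+t)v=0$, we have $(A+t)v=(t+\frac12)(I-P_h)\phi+(I-P_h)A_0v$. By \eqref{eq:left}, $t\|v\|+\|Av\|\lesssim\|(A+t)v\|$. Now absorb the last term using \eqref{eq:proj}.
\end{proof}

\section{Proof of Theorem \ref{thm:upper} (the upper bound)}\label{sec:upper}

The geometry enters through the following lemma.

\begin{lemma}\label{lem:split}
For each $\alpha>0$ we can write $kS=B+F$ with $\|B\|+\rank F\lesssim Mk^{\alpha}$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:upper} using Lemma \ref{lem:split}}

Assume $\alpha\le1$, and let $X:=A_h+E$ and $\beta:=1+\alpha/3$. By Lemma \ref{lem:split}, \eqref{eq:norms}, and Proposition \ref{prop:M}(a),
\[
X=B+F,\qquad\|B\|\le R,\quad\rank F\le R,\quad\|F\|\le k,\qquad\text{where }R\sim Mk^{\alpha/3}.
\]
We construct a polynomial $p$ of degree $\lesssim R^\beta\lesssim Mk^\alpha$ with $p(0)=1$ and $\|p(X)\|\le\frac12$. Inserting powers of $p$ in \eqref{eq:gmres} then proves the theorem.

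\emph{Step 1: a rational function of Faber type.} Let $\cZ$ be the union of the sector $\{|\arg(-z-t_1)|<\pi/(2\beta)\}$ and the $c_1$-neighbourhood of $(-\infty,0]$. By Lemmas \ref{lem:left} and \ref{lem:axis}, we can fix $t_1$ large and $c_1\le\frac12$ small so that
\[
\|(X-z)^{-1}\|\lesssim(1+|z|)^{-1}\qquad\text{on }\overline{\cZ}.
\]
Let $\psi$ map $\cZ$ conformally onto the unit disc with $\psi(-8R)=0$, and let $\cC\subset\cZ$ be the circle $|w+8R|=2R$.

The function $-\log|\psi|$ is the Green function of $\cZ$ with pole $-8R$. It dominates the Green function of the sector, which is $\gtrsim R^{-\beta}$ at $-t_1-1$. Harnack's inequality then gives $-\log|\psi(0)|\gtrsim R^{-\beta}$. It is dominated by the Green function of $\{\Re z<1\}$, so $|\psi|\gtrsim1$ on $\cC$. For $j\ge1$ put
\[
G(w):=\frac{\psi(w)^{-j}}{1-w},\qquad \mathcal I(Y):=\frac1{2\pi\ri}\oint_{\cC}G(w)(w-Y)^{-1}\rd w .
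\]
Move the contour to $\partial\cZ$, where $|\psi|=1$. This gives $\|\mathcal I(X)\|\le C_2$ and $|\mathcal I(0)+G(0)|\le C_2$, with $C_2$ independent of $j$ and $k$. Choose $j\sim R^\beta$ such that $|G(0)|\ge3(C_2+1)$.

\emph{Step 2: polynomial approximation.} We use a perturbation determinant, following Nevanlinna \cite{Ne}. Let $d(z):=\det(I-(z-B)^{-1}F)$. Both $d(z)$ and $d(z)(z-X)^{-1}$ are holomorphic for $R<|z|\le\infty$. If $Z$ has rank at most $R$, then the determinant and the adjugate of $I-Z$ are bounded by $(1+\|Z\|)^R$. So both functions are bounded by $k^{CR}$ on $|z|=2R$. Since $1/d(w)=\det(I+(w-X)^{-1}F)$, we also have $|d|\ge k^{-CR}$ on $\cC$.

Let $Q$ be the polynomial part of the Laurent series of $z^md(z)$ at infinity. The integral
\[
\frac1{2\pi\ri}\oint_{|z|=2R}z^md(z)(z-Y)^{-1}\rd z
\]
equals $Q(X)$ for $Y=X$, equals $Q(0)$ for $Y=0$, and equals $Q(w)-w^md(w)$ for $Y=w\in\cC$; to see this, enlarge the contour. In each case it is at most $(2R)^mk^{CR}$. Since $|w|\ge6R$ on $\cC$, it follows for $m\ge CR\log k$ that
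\[
\frac{\|Q(X)\|+|Q(0)|}{|Q(w)|}\le3^{-m}k^{CR},\qquad w\in\cC .
\]
On $\cC$ we have $|G|\le C^j$. Hence, for a suitable $m\sim R^\beta$, the polynomial
\[
\tilde p(z):=\frac1{2\pi\ri}\oint_{\cC}G(w)\,\frac{1-Q(z)/Q(w)}{w-z}\rd w
\]
differs from $\mathcal I$ by at most $1$, both at $X$ and at $0$. Thus $\|\tilde p(X)\|\le C_2+1$ and $|\tilde p(0)|\ge2(C_2+1)$, and we take $p:=\tilde p/\tilde p(0)$. \qed

\subsection{Proof of Lemma \ref{lem:split}}

Let $\gamma$ denote restriction to $\Gamma$. For $1/k\le L\le1$, let $\mathcal P_L$ be the Fourier projection in $L^2(\R^3)$ onto the shell $\Sigma_L:=\{||\xi|-k|\le1/L\}$, and let $T_L:=L^{1/2}\gamma\mathcal P_L$. Fix a small $\delta>0$ and put $\delta':=\delta^2$.

\begin{lemma}\label{lem:TL}
Let $1/k\le L\le k^{-\delta}$.
\begin{enumerate}
\item[(a)] $\|T_L\|^2\lesssim(kL)^{1/2}$.
\item[(b)] If $(kL)^{1/2}\ge Mk^\delta$ and $L':=Lk^{-\delta}$, then $T_L=T_{L'}Z+H$, where $\|Z\|\lesssim k^{\delta'}$ and $H$ has Hilbert--Schmidt norm $\|H\|_{\rm HS}\lesssim k^{\delta'}M$.
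\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:split} using Lemma \ref{lem:TL}]
If $L>k^{-\delta}$, first write $T_L=(Lk^\delta)^{1/2}T_{k^{-\delta}}\mathcal P_L$. Then apply (b) for as long as possible, which is at most $1/\delta$ times, and finally apply (a). This writes every $T_L$ as the sum of an operator of norm $\lesssim k^{2\delta}M^{1/2}$ and one of Hilbert--Schmidt norm $\lesssim k^{2\delta}M$. Splitting off the $\lceil M\rceil$ largest singular values of the latter, we find that $T_L$ is within $O(k^{2\delta}M^{1/2})$ of an operator of rank at most $\lceil M\rceil$.

Let $\chi\in C_c^\infty(\R)$ equal $1$ on $[0,\operatorname{diam}\Gamma]$. Then $S=\gamma\,\mathsf m(-\ri\nabla)\gamma^*$, where
\[
\mathsf m(\xi)=\frac1{|\xi|}\int_0^\infty\chi(\rho)\re^{\ri k\rho}\sin(|\xi|\rho)\rd\rho,\qquad|\mathsf m(\xi)|\lesssim\frac1{(k+|\xi|)(1+||\xi|-k|)},
\]
the bound following by integration by parts. The region $|\xi|>2k$ contributes $O(1)$ to $kS$, by the trace inequality $k\|\gamma v\|^2\lesssim\|\nabla v\|_{L^2}^2+k^2\|v\|_{L^2}^2$. A dyadic decomposition in $||\xi|-k|$ writes the rest of $kS$ as a sum of $O(\log k)$ operators $T_LZ_LT_L^*$ with $\|Z_L\|\lesssim1$. Taking $\delta\le\alpha/5$ proves the lemma.
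\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:TL}(a)]
This is the argument of \cite{BGT}, rescaled. Take a Schwartz function $\varrho\ge1_{[-1,1]}$ with compactly supported Fourier transform. The radial multiplier $L\sum_\pm\varrho(L(\pm|\xi|-k))$ dominates $L\mathcal P_L$. Its kernel is
\[
k\rho^{-1}\sum\nolimits_\pm\re^{\pm\ri k\rho}c_\pm(\rho/L),\qquad\rho:=|x-x'|,
\]
with $c_\pm$ bounded in $C_c^\infty(\R)$. It suffices to bound the operator on $L^2(\Gamma)$ with this kernel.

The part $\rho\lesssim1/k$ is $O(1)$ by the Schur test. For the part $\rho\sim r$, with $1/k\le r\lesssim L$, localise to patches of diameter $\sim r$ and rescale them to unit size. The tangent planes at $x$ and $x'$ are close, so the mixed Hessian of $|x-x'|$ is bounded below in the tangential direction orthogonal to $x-x'$. H\"ormander's $L^2$ estimate \cite[Chapter IX, \S1.1]{St}, applied in that variable, gives the bound $kr\,(kr)^{-1/2}$. Summing over dyadic $r$ proves (a).
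\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:TL}(b)]
We separate waves that are tangential to $\Gamma$ from those that are transverse, as is done for algebraic surfaces in \cite{Gu}. Put $P:=(kL)^{1/2}$, $w:=P/k$, and $w':=wk^{\delta'}$. Let $\mathsf d$ be a smooth $1$-Lipschitz function on $\R^3$, with bounded derivatives, that equals the signed distance to $\Gamma$ near $\Gamma$. For $\omega\in\Sp$ let
\[
\Gamma_\omega:=\big\{x\in\Gamma:\ |\mathsf d(x+t\omega)|\le5w'\text{ for all }|t|\le L'\big\}.
\]

\emph{Tangential points are rare.} Let $x\in\Gamma_\omega$ and $\beta:=w'/L'^2=k^{1+2\delta+\delta'}P^{-3}$. By \eqref{eq:LK}, $|\omega\cdot n(x)|\lesssim\beta L'$, and $|\nabla^2\mathsf d(\omega,\omega)|\lesssim\beta$ along the segment. So the segment solves the geodesic equation $x''=-\nabla^2\mathsf d(x',x')\nabla\mathsf d$ with defect $O(\beta)$. Let $q$ be the normalised projection of $\omega$ onto $T_x\Gamma$. Gronwall's inequality gives $|\kappa_q(s)|\lesssim\beta$ for $|s|\le L'$. Since $P\ge Mk^\delta$, this implies $q\in U(k,2M)$. By the definition of $M$,
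\begin{equation}\label{eq:rare}
\int_{\Sp}|\Gamma_\omega|\rd\omega\lesssim\beta L'\,M^3k^{-2}\le k^{\delta'-2}M^2 .
\end{equation}

\emph{Lines spend little time near transverse points.} Let $E_\omega$ consist of the points $x+t\omega+y$ with $x\in\Gamma\setminus\Gamma_\omega$, $|t|\le L'k^{\delta'}$, and $|y|\le w'$. We claim that every line $z+\R\omega$ meets $E_\omega$ in a set of length $\lesssim k^{2\delta'}L'$.

Let $g(t):=\mathsf d(z+t\omega)$. If $z+t_*\omega$ is within $w'$ of a point of $\Gamma\setminus\Gamma_\omega$, then $|g(t_*)|\le w'$, while $|g|>4w'$ somewhere in $[t_*-L',t_*+L']$. Each such interval lies in one of $O(k^{\delta'})$ fixed intervals of length $k^{-\delta'}$. On each of the latter, $g$ is within $w'$ of a Taylor polynomial $\tilde g$ whose degree depends only on $\delta$. So $t_*$ is within $L'$ of a solution of $|\tilde g|=3w'$, with $\tilde g$ nonconstant. There are $O(k^{\delta'})$ such solutions in all, and the claim follows.

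\emph{The decomposition.} By dilating a fixed Schwartz function, choose $\varrho_\omega\ge0$ with integral $1$ and Fourier support in $\{|\xi\cdot\omega|\le1/(2L'),\ |\xi^\perp|\le1/w\}$. Let $\chi_\omega:=\varrho_\omega*1_{E_\omega}$. Then $0\le\chi_\omega\le1$, and $\chi_\omega=1+O(k^{-\infty})$ on $\Gamma\setminus\Gamma_\omega$. The integral of $\chi_\omega$ along any line with direction $\omega$ is $\lesssim k^{2\delta'}L'$.

Partition $\Sp$ into caps $\theta$ of diameter $\sim1/P$ and area $\sim P^{-2}$. Choose $\omega_\theta\in\theta$ such that $|\Gamma_{\omega_\theta}|$ is at most the mean of $|\Gamma_\omega|$ over $\theta$. For $u\in L^2(\R^3)$, let $u_\theta$ be the Fourier projection of $u$ onto the part of $\Sigma_L$ with directions in $\theta$. Define
\[
Zu:=(L/L')^{1/2}\sum_\theta\chi_{\omega_\theta}u_\theta,\qquad Hu:=L^{1/2}\sum_\theta\gamma\big((1-\chi_{\omega_\theta})u_\theta\big).
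\]
On the Fourier support of $u_\theta$ we have $|\xi\cdot\omega_\theta-k|\lesssim1/L$ and $|\xi^\perp|\lesssim1/w$. So the Fourier supports of the $\chi_{\omega_\theta}u_\theta$ lie in $\Sigma_{L'}$ and have bounded overlap. In particular $T_L=T_{L'}Z+H$.

On each line with direction $\omega_\theta$, Bernstein's inequality gives $\sup|u_\theta|^2\lesssim L^{-1}\int|u_\theta|^2$. Therefore $\|\chi_{\omega_\theta}u_\theta\|_{L^2}^2\lesssim k^{2\delta'}(L'/L)\|u_\theta\|_{L^2}^2$, and $\|Z\|\lesssim k^{\delta'}$. Finally, the part of $\Sigma_L$ with directions in $\theta$ has volume $\sim k^2|\theta|/L$. Hence, by \eqref{eq:rare},
\[
\|H\|_{\rm HS}^2\lesssim k^2\sum_\theta|\theta|\int_\Gamma|1-\chi_{\omega_\theta}|^2\lesssim k^{\delta'}M^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lower} (the lower bound)}\label{sec:lower}

\begin{definition}[Nondegenerate]
A pair $(X,f)$, with $f\neq 0$, is \emph{$K$-nondegenerate} if $X$ has simple eigenvalues $\lambda_i$, with spectral projections $\mathsf P_i$, and
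\[
\sum\nolimits_i\|\mathsf P_i\|\le K,\qquad|\lambda_i-\lambda_j|\ge1/K\ \ (i\ne j),\qquad\|\mathsf P_if\|\ge\|f\|/K .
\]
\end{definition}

Theorem \ref{thm:lower} follows immediately from the next two lemmas.

\begin{lemma}\label{lem:random}
In the setting of Theorem \ref{thm:lower}, there is $C=C(b)$ such that $(\bA+\bE,\bff+\be)$ is $k^C$-nondegenerate with probability tending to $1$.
\end{lemma}

\begin{lemma}[Deterministic lower bound]\label{lem:det}
For almost every $a\in\Sp$, and all $\alpha,b>0$, the following holds. Let $k\to\infty$ along a sequence on which $hk\le(\log k)^{-3}$, $\|\bE\|_2\le1$, $\|\be\|_2\le1$, and $(\bA+\bE,\bff+\be)$ is $k^b$-nondegenerate. Then GMRES with initial guess zero has $\|\br_m\|_2/\|\br_0\|_2\to1$ for $m\le Mk^{-\alpha}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:random}]
We adapt the arguments given for Gaussian matrices in \cite{BKMS,BGKS}. Let $X:=\bA+\bE$. Its eigenvalues lie in $|z|<k$ and are almost surely simple. Let $s_N\le s_{N-1}$ denote the two smallest singular values.

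If $s_N(X-z)\le t$, then some column of $X-z$ is within $\sqrt Nt$ of the span of the others. A unit normal to that span has an entry of modulus at least $N^{-1/2}$. If $s_{N-1}(X-z)\le t$, then one of the first $N-1$ columns is within $\sqrt Nt$ of the span of the other $N-2$. Two orthonormal normals to that span have a $2\times2$ minor of modulus at least $1/N$. Conditioning on all but the corresponding one or two entries of the column, we obtain
\[
\mathbb P\big(s_N(X-z)\le t\big)\le N^3t^2\sigma^{-2},\qquad\mathbb P\big(s_{N-1}(X-z)\le t\big)\le N^5t^4\sigma^{-4}.
\]
As $t\to0$, the area of $\{z:s_N(X-z)\le t\}$ is $(\pi+o(1))t^2\sum\|\mathsf P_i\|^2$. So Fatou's lemma gives $\mathbb E\sum\|\mathsf P_i\|^2\le k^2N^3\sigma^{-2}$, and Markov's inequality gives the first condition.

By a union bound over a $t$-net, $s_{N-1}(X-z)\ge t$ for all $|z|<k$, except with probability $O(k^2N^5t^2\sigma^{-4})$. On the span of the $i$th and $j$th eigenvectors, $X-\lambda_j=(\lambda_i-\lambda_j)\mathsf P_i$. So $s_{N-1}(X-\lambda_j)\le|\lambda_i-\lambda_j|\|\mathsf P_i\|$, which gives the second condition.

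Finally, $\|\mathsf P_i(\bff+\be)\|_2$ is at least the modulus of the inner product of $\bff+\be$ with a unit left eigenvector. Given $\bE$, this is at most $t$ with probability at most $Nt^2\sigma^{-2}$.
\end{proof}

The proof of Lemma \ref{lem:det} uses one lemma about residual polynomials and one about plane waves. We may assume that $\alpha$ is small.

\begin{lemma}\label{lem:poly}
Let $hk\le(\log k)^{-3}$ and $X=A_h+E$ with $\|E\|\le1$. Let $(X,\tilde f)$ be $k^b$-nondegenerate, and let $k$ be large. If $\deg p\le Mk^{-\alpha}$ and $\|p(X)\tilde f\|\le\|\tilde f\|$, then $|p|\le2k^{2b}$ on the spectrum of $X$ and on the disc $|z|\le k^{\alpha/5}$.
\end{lemma}

\begin{lemma}\label{lem:pw}
For almost every $a$, the function $f:=k^{-1}f_{k,\eta}$ has the following properties as $k\to\infty$.
\begin{enumerate}
\item[(a)] For each $\delta>0$ there is $f_\delta$ with $\|f-f_\delta\|\le\delta$ and $\|Af_\delta\|+k^{-1}\|f_\delta\|_{H^1(\Gamma)}=O(1)$.
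\item[(b)] For each $K>0$ there is $\psi$ with $\|\psi\|=1$, $k\|S^*\psi\|=O(1)$, and $\liminf k|(Sf,\psi)|\ge K$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:det} using Lemmas \ref{lem:poly} and \ref{lem:pw}}

Let $X:=\bA+\bE$ and $\tilde f:=k^{-1}(\bff+\be)\in\Vh$. Then $\|\tilde f-f\|\to0$ and $\|f\|\sim1$. Suppose that, along a subsequence, the GMRES polynomials satisfy $\|p(X)\tilde f\|\le\theta\|\tilde f\|$ with $\theta<1$ fixed. We may assume that $\|f\|$ converges. Fix an integer $J>15b/\alpha$. For $r\ge t_0$, independent of $k$, put
\[
R_r:=(I+X/r)^{-J-1},\qquad g_r:=R_r\tilde f .
\]
By Lemma \ref{lem:left}, $\|R_r\|\le1+O(r^{-1/2})$ and $\|X(I+X/r)^{-1}\|\le3r$.

Lemma \ref{lem:ritz}, applied to $f_\delta$ with $t=t_0$, gives $\phi_h\in\Vh$ with $\|\phi_h-f_\delta\|\to0$ and $\|X\phi_h\|\le C_\delta$. Since $\|(R_r-I)\phi_h\|\lesssim\|X\phi_h\|/r$ and $\delta$ is arbitrary,
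\begin{equation}\label{eq:gr}
\lim_{r\to\infty}\limsup_{k\to\infty}\|g_r-f\|=0 .
\end{equation}

Let $p_J$ be the Taylor polynomial of $p$ at $0$ of degree $J$. By Lemma \ref{lem:poly} and Cauchy's estimates, $|(p-p_J)(\lambda)|\lesssim k^{2b}(|\lambda|k^{-\alpha/5})^{J+1}$ at every eigenvalue $\lambda$. Expanding in spectral projections, we obtain
\[
\|(p-p_J)(X)R_r\|\lesssim k^{3b}\,(3rk^{-\alpha/5})^{J+1}\to0 .
\]
Divide $p_J$ by the largest modulus of its coefficients, which is at least $p_J(0)=1$. Along a further subsequence the quotient converges to a polynomial $p_\infty$ whose largest coefficient has modulus $1$. Since $\|X^jg_r\|\le C_r$ for $j\le J$,
\begin{equation}\label{eq:pinf}
\limsup_{k\to\infty}\|p_\infty(X)g_r\|\le\theta\,\big(1+O(r^{-1/2})\big)\lim\|f\| .
\end{equation}
If $p_\infty$ is constant, this contradicts \eqref{eq:gr}.

Suppose instead that $p_\infty$ has degree $j\ge1$. Then $p_\infty(z)(z+t_0)^{1-j}$ is a nonzero multiple of $z$ plus a polynomial in $(z+t_0)^{-1}$. Hence $\|Xg\|\lesssim\|p_\infty(X)g\|+\|g\|$ for all $g\in\Vh$. By \eqref{eq:pinf} and Lemma \ref{lem:left}, $\limsup k\|Sg_r\|\le C$, with $C$ independent of $r$. Take $\psi$ from Lemma \ref{lem:pw}(b) with $K>C$. Then
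\[
k|(Sf,\psi)|\le k\|Sg_r\|+\|f-g_r\|\,k\|S^*\psi\| .
\]
Letting $k\to\infty$ and then $r\to\infty$ gives $K\le C$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:poly}}

We use the following result, which is proved in \S\ref{sec:qm}.

\begin{lemma}[Quasimodes on the imaginary axis]\label{lem:qm}
Let $\tau>0$ be small and $k$ large. For each real $y$ with $k^{100\tau}\le|y|\le Mk^{-100\tau}$, there is a subspace of $L^2(\Gamma)$ of dimension $\gtrsim M$ on which $\|(A-\ri y)\phi\|\lesssim k^{-\tau}|y|\|\phi\|$.
\end{lemma}

Let $K:=k^b$, $m:=\deg p$, $100\tau:=\alpha/10$, and $r_1:=Mk^{-\alpha/10}$. Applying $\mathsf P_i$ to $p(X)\tilde f$ shows that the spectrum of $X$ lies in $\cK:=\{|p|\le K^2\}$. We may assume $m\ge1$. Then $\cK$ has at most $m$ components, since each contains a zero of $p$. Call a component \emph{large} if its diameter is at least $1/K$. Any other component contains at most one eigenvalue. So the eigenvectors whose eigenvalues lie in large components span an invariant subspace of codimension at most $m$. Let $Y$ be the restriction of $X$ to this subspace.

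\emph{Step 1: quasimodes of $Y$.} Let $k^{\alpha/10}\le|y|\le r_1$, and let $\phi$ belong to the subspace in Lemma \ref{lem:qm}. Applying $I-P_h$ to $(\frac12-\ri y)\phi=(A-\ri y)\phi-A_0\phi$ and using \eqref{eq:proj} gives $\|(I-P_h)\phi\|\lesssim(\log k)^{-3}\|\phi\|$. Let $\phi_h$ be as in Lemma \ref{lem:ritz} with $t=|y|$. The linear map $\phi\mapsto\phi_h$ is then injective, and
\[
(A_h-\ri y)\phi_h=P_h(A-\ri y)\phi+(t+\ri y)P_h(\phi-\phi_h).
\]
Hence $\|(X-\ri y)\phi_h\|\le\Delta\|\phi_h\|$ with $\Delta:=C|y|(\log k)^{-3}$. The functions $\phi_h$ form a space of dimension greater than $m$, which therefore meets the domain of $Y$ nontrivially. Thus $\|(Y-\ri y)^{-1}\|\ge1/\Delta$.

\emph{Step 2: large components line the imaginary axis.} We use the maximum-principle argument of \cite{TZ,Bu}. Let $\rho:=C'\Delta\log k$, and suppose that $Y$ has no eigenvalue within $3\rho$ of $\ri y$. Consider the right half of the disc with centre $\ri y-8\Delta$ and radius $\rho$. There $\log(4\Delta\|(Y-z)^{-1}\|)$ is subharmonic and at most $\log K$. On the diameter it is at most $0$, by \eqref{eq:left}. The harmonic measure of the arc, seen from $\ri y$, is $O(\Delta/\rho)$. For large $C'$ we obtain $\|(Y-\ri y)^{-1}\|\le1/(2\Delta)$, contradicting Step 1. So $\ri y$ is within $O(|y|\log^{-2}k)$ of a large component.

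\emph{Step 3: potential theory.} The standard facts used here can be found in \cite{Ra}. The function $v:=\log_+(|p|/K^2)$ is continuous and subharmonic, and vanishes on $\cK$. Let $V(r):=\max_{|z|\le r}v$. Fix $r\in[k^{\alpha/5},r_1]$ and rescale the disc $|z|\le r$ to the unit disc.

By Step 2, there is $d\sim\log^{-2}k$ such that each disc of radius $2d$ centred on $[-\ri,\ri]$ contains a subcontinuum of $\cK$ of diameter at least $k^{-b-1}$. The capacity of a continuum is at least a quarter of its diameter. So the logarithmic potential of its equilibrium measure is everywhere at most $C\log k$.

Fix $|y_0|\le\frac12$ and let $J:=\lceil\log k\rceil$. Let $\mu$ be the average of these equilibrium measures for the centres $\ri(y_0+10jd)$, $1\le j\le J$, and let $\Psi(z):=\int\log|z-\zeta|^{-1}\rd\mu(\zeta)$. Seen from any point, the $l$th nearest of the $J$ discs is at distance at least $ld$ when $l\ge2$. With $\rho_0:=12Jd\sim1/\log k$, it follows that
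\[
\Psi\le\log\rho_0^{-1}+C\ \text{ everywhere},\qquad\Psi(\ri y_0)\ge\log\rho_0^{-1},\qquad\Psi\le C\ \text{ on }|z|=1 .
\]
By the maximum principle off $\supp\mu$,
\[
v\le V(r)\,\frac{\log\rho_0^{-1}+C-\Psi}{\log\rho_0^{-1}},\qquad\text{and so}\qquad v(\ri y_0)\lesssim\frac{V(r)}{\log\log k}.
\]
Now apply the maximum principle in the left and right halves of the disc of radius $\frac12$. This gives $V(\theta r)\le(C\theta+o(1))V(r)$ for $0<\theta<\frac12$, uniformly in $r$. Fix $\theta$ so small that this factor is at most $\theta^{1-\alpha/10}$ for large $k$, and iterate, starting from $r_1$. The Bernstein--Walsh inequality, applied to one of the continua, gives $V(r_1)\lesssim m\log k$. Therefore
\[
V(k^{\alpha/5})\lesssim\big(k^{\alpha/5}/r_1\big)^{1-\alpha/10}\,Mk^{-\alpha}\log k\lesssim k^{-\alpha/2},
\]
which proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:pw}}

Let $\Gamma^a$ be the open set of $x\in\Gamma$ such that neither of the lines through $x$ with directions $a$ and $a-2(a\cdot n(x))n(x)$ is anywhere tangent to $\Gamma$. Tangent lines form a null set in the four-dimensional space of lines, being a smooth image of $T^1\Gamma$. By Fubini's theorem, $\Gamma^a$ has full measure in $\Gamma$ for almost every $a$. Note that $\Gamma^{-a}=\Gamma^a$.

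Split $S=S_1+S_2$ by a smooth cutoff, independent of $k$, so that the kernel of $S_1$ is supported close to the diagonal. Let $\beta\in C^\infty(\Gamma)$, and let $x$ range over a compact set on which $a\cdot n\ne0$. In geodesic polar coordinates $x'=\exp_x(\rho\,\omega)$, the phase $|x-x'|+a\cdot x'$ has $\rho$-derivative $1+a\cdot\omega+O(\rho)$. This is bounded below if the cutoff is narrow enough. Integrating by parts in $\rho$, and using $\int(1+a\cdot\omega)^{-1}\rd\omega=2\pi/|a\cdot n|$, we obtain
\begin{equation}\label{eq:S1}
kS_1(\beta\re^{\ri ka\cdot x})=\frac{\ri\,\beta\,\re^{\ri ka\cdot x}}{2|a\cdot n|}+O(k^{-1}).
\end{equation}

(a) Let $\beta\in C_c^\infty(\Gamma^a)$ and $e:=(x-x')/|x-x'|$. In $S_2(\beta\re^{\ri ka\cdot x})$, the phase is stationary in $x'$ only if $e$ is $a$ or its reflection at $x'$. In that case $e\cdot n(x)\ne0$ and $e\cdot n(x')\ne0$, so the mixed Hessian of $|x-x'|$ on $\Gamma\times\Gamma$ is nondegenerate. Near such pairs H\"ormander's $L^2$ estimate gives $O(1/k)$, and elsewhere nonstationary phase gives $O(k^{-\infty})$. With \eqref{eq:S1}, this yields
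\begin{equation}\label{eq:Sbeta}
k\|S(\beta\re^{\pm\ri ka\cdot x})\|=O(1).
\end{equation}
Take $f_\delta:=\beta f$, where $\beta$ is close to $1$ in $L^2(\Gamma)$. Then (a) follows from \eqref{eq:Sbeta} and \eqref{eq:sub}.

(b) Almost every $\xi\in\Sp$ is a regular value of the Gauss map and is such that $\xi\cdot x$ has a unique maximiser $x_0$ on $\Gamma$. Almost every $a$ is orthogonal to such a $\xi=n(x_0)$. The second fundamental form at $x_0$ is then definite, and
\begin{equation}\label{eq:exposed}
n(x)\cdot(x-x')\ge c|x-x'|^2\qquad\text{for all $x$ near $x_0$ and all }x'\in\Gamma .
\end{equation}
Let $\mathcal O$ be the part of a small neighbourhood of $x_0$ that lies in $\Gamma^a\cap\{a\cdot n<0\}$. Let $\psi:=\beta\re^{\ri ka\cdot x}$ with $0\le\beta\in C_c^\infty(\mathcal O)$ and $\|\beta\|=1$. Since $S^*\psi=\overline{S\bar\psi}$, \eqref{eq:Sbeta} gives $k\|S^*\psi\|=O(1)$.

The phase of $(S_2f,\psi)$ is $|x-x'|+a\cdot(x'-x)$. At a critical point, $e-a$ is normal to $\Gamma$ at both $x$ and $x'$. By \eqref{eq:exposed} we have $e\ne a$, so $c|x-x'|\le e\cdot n(x)=|a\cdot n(x)|$. Then $x$ and $x'$ are distinct points near $x_0$ with parallel normals, which is impossible. Hence $(S_2f,\psi)=O(k^{-\infty})$, and \eqref{eq:S1} gives
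\[
k(Sf,\psi)=\int_\Gamma\frac{\eta/k+|a\cdot n|}{2|a\cdot n|}\,\beta+o(1).
\]
The function $a\cdot n$ vanishes at $x_0$ with nonzero gradient, so $1/|a\cdot n|\notin L^2(\mathcal O)$. The integral can therefore be made arbitrarily large by the choice of $\beta$. \qed

\section{Proof of Lemma \ref{lem:qm} (construction of quasimodes)}\label{sec:qm}

Near curved glancing directions $S$ is modelled by products of Airy functions; see \cite{Ga}. We need a version of this fact that is uniform as the curvature tends to zero, and we derive it directly.

\subsection{A single quasimode}

Let $k^{-1/2}\le\kappa_0\le1$, and put
\[
P:=(k/\kappa_0)^{1/3},\qquad\ell:=P^2/k,\qquad w:=P/k,\qquad\text{so that}\quad\kappa_0\ell=1/P,\quad\kappa_0\ell^2=w .
\]
Let $L$, $y$, and $q=(x_0,\omega_0)\in T^1\Gamma$ satisfy
\begin{equation}\label{eq:hyp}
k^\tau\ell\le L\le k^{-\tau},\qquad|y|\le k^{-\tau}P,\qquad|\kappa_q(s)|\sim\kappa_0\ \text{ for }|s|\le4L .
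\end{equation}
Put $W:=(L/k)^{1/2}$. Then $w\le W\le\kappa_0\ell$.

Use geodesic parallel coordinates $x(s,t)$. Here $x(0,\cdot)$ is the geodesic through $x_0$ orthogonal to $\omega_0$, the curves $x(\cdot,t)$ are the unit-speed geodesics orthogonal to it, and $x(\cdot,0)=x_q$. Write $\omega:=\partial_sx=\nabla_\Gamma s$. By \eqref{eq:LK}, the normal curvature $\kappa(s,t)$ of $x(\cdot,t)$ satisfies
\begin{equation}\label{eq:kappa}
\kappa(s,t)=\kappa_q(s)+O(|t|),\qquad|\partial_s^j\kappa(s,t)|\lesssim\kappa_0L^{-j}+|t|\qquad(|s|\le4L).
\end{equation}
Let $\zeta_0$ be the first zero of $\Ai$, and define
\[
\ell_q(s):=\Big(\frac2{k\kappa_q(s)^2}\Big)^{1/3},\qquad\zeta(s):=\zeta_0+\frac y\eta\Big(\frac{2k}{\ell_q(s)}\Big)^{1/2},\qquad\psi(s):=\int_0^s\frac{\zeta}{\ell_q}.
\]
Then $\ell_q\sim\ell$, $\zeta-\zeta_0=O(|y|/P)$, and $|\psi^{(j+1)}|\lesssim\ell^{-1}L^{-j}$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. The quasimode is
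\[
\phi=\phi_q:=\chi(s/L)\,\chi(t/W)\,\re^{\ri ks+\ri\psi(s)},\qquad\|\phi\|^2\sim LW .
\]
Let $\delta>0$ be a sufficiently small multiple of $\tau$. Split $S=S^{\rm near}+S^{\rm far}$, where the kernel of $S^{\rm near}$ is $\chi\big(|x-x'|/(\ell k^{2\delta})\big)\Phi_k(x,x')$. As before, $e:=(x-x')/|x-x'|$.

\begin{lemma}\label{lem:one}
Assume \eqref{eq:hyp}. For an absolute constant $C$,
\begin{equation}\label{eq:near}
\|\eta S^{\rm near}\phi+y\phi\|\lesssim\big(y^2/P+k^{C\delta}P\ell/L\big)\|\phi\| .
\end{equation}
Moreover, for $x\in\Gamma$,
\begin{equation}\label{eq:far}
|S^{\rm far}\phi(x)|\le\int_{\cL(x)}\frac{{\rm d}x'}{|x-x'|}+O(k^{-\infty}),
\end{equation}
where $\cL(x):=\{x'\in\supp\phi:\ |x-x'|\ge\frac12\ell k^{2\delta},\ |e-\omega(x')|\le k^\delta/P\}$.
\end{lemma}

\begin{proof}
\emph{The near part.} The function $S^{\rm near}\phi$ is supported at points $x=x(s,t)$ with $|s|\le2L$. Write $x'=x(s',t')$ in geodesic polar coordinates $(\rho,\vartheta)$ about $x$, with $\vartheta=0$ in the direction $-\omega(x)$. Then
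\[
S^{\rm near}\phi(x)=\frac{\re^{\ri ks}}{4\pi}\int_0^{2\ell k^{2\delta}}\!\!\int_{-\pi}^{\pi}\re^{\ri k\rho H(\rho,\vartheta)}\beta(\rho,\vartheta)\rd\vartheta\rd\rho .
\]
The amplitude $\beta$ is the product of $\re^{-\ri ks'}\phi(x')$, the cutoff, and a smooth factor $1+O(\rho^2)$. The phase is
\[
\rho H=(\rho+s'-s)-\rho^3Q,\qquad\text{where}\quad\rho^3Q:=\rho-|x-x'| .
\]
Both $H$ and $Q$ are smooth, $Q\ge0$, and $H(0,\vartheta)=1-\cos\vartheta$.

Since $|s'-s|\le\rho$, with equality at $\vartheta=0$ and $\vartheta=\pi$, the term $\rho+s'-s$ is stationary in $\vartheta$ at these two angles. A unit-speed curve $c$ of length $\rho$ from $x$ to $x'$ satisfies
\[
\rho^2-|x-x'|^2=\tfrac12\int_0^\rho\!\!\int_0^\rho|c'(s_1)-c'(s_2)|^2\rd s_1\rd s_2 .
\]
With \eqref{eq:kappa}, this gives $Q\lesssim(\kappa_0+|t|)^2$ at both angles, and
\begin{equation}\label{eq:Q}
Q(\rho,0)=\tfrac1{24}\kappa_q(s)^2\,\big(1+O(\rho/L+\ell)\big)\qquad\text{for }|t|\le2W .
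\end{equation}
As $Q\ge0$, we have $|\partial_\vartheta Q|\lesssim Q^{1/2}$. So the two critical points of $H(\rho,\cdot)$, which are nondegenerate, lie within $O(\rho^2(\kappa_0+|t|))$ of $0$ and $\pi$.

The amplitude satisfies $|\partial_\vartheta^j\beta|\lesssim B^j$ with $B:=k^{2\delta}+\rho/W$. For $\rho\ge k^{4\delta-1}$ we apply stationary phase in $\vartheta$, after dilating by $B$. The remainder after $J$ terms is
\begin{equation}\label{eq:rem}
O\Big((k\rho)^{-1/2}\big(B^2/(k\rho)\big)^J\Big),\qquad\text{where}\quad B^2/(k\rho)\lesssim k^{4\delta}/(k\rho)+\rho/L .
\end{equation}
If $|t|\ge2W$, then $\beta$ vanishes near both critical points, and vanishes identically unless $\rho\gtrsim W\ge k^{-2/3}$. So $S^{\rm near}\phi(x)=O(k^{-\infty})$ in this case.

Now let $|t|\le2W$. Write $\epsilon$ for any quantity that is $O(k^{C\delta}\ell/L)$. Note that $1/k\le w\ell/L$, and that the integral of $(k\rho)^{-1/2}$ over the range of $\rho$ is $O(wk^\delta)$. Hence the range $\rho\le k^{4\delta-1}$ and the remainder \eqref{eq:rem} with $J=1$ each contribute $w\epsilon$. In the leading term from the critical point near $\pi$, the phase has $\rho$-derivative $k(2+O(\rho))$, and the amplitude is $(k\rho)^{-1/2}$ times a bounded function with derivative $O(1/W)$. One integration by parts shows that this term contributes $O(k^{\delta-1})=w\epsilon$.

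At the critical point $\vartheta_*=O(\kappa_0\rho^2)$ we have $\partial_\vartheta^2H=1+O(\rho)$. By \eqref{eq:Q} and the bounds on $\psi$,
\begin{align*}
k\rho H(\rho,\vartheta_*)&=-k\rho^3Q(\rho,0)+O(k\kappa_0^2\rho^5)=-\tfrac1{12}(\rho/\ell_q(s))^3+\epsilon,\\
\beta(\rho,\vartheta_*)&=\beta(\rho,0)+O(B\kappa_0\rho^2)=\re^{-\ri ks}\phi(x)\,\re^{-\ri\zeta(s)\rho/\ell_q(s)}\chi\big(\rho/(\ell k^{2\delta})\big)+\epsilon .
\end{align*}
Substitute $\rho=\ell_q(s)v$. The remaining cutoff can be removed at a cost of $O(k^{-\infty})$, by nonstationary phase. We arrive at
\[
S^{\rm near}\phi(x)=\big(\ell_q(s)/k\big)^{1/2}F(\zeta(s))\,\phi(x)+w\epsilon,
\]
where, by the integral representation of products of Airy functions \cite{Re},
\[
F(\zeta):=\frac{\re^{\ri\pi/4}}{\sqrt{8\pi}}\int_0^\infty v^{-1/2}\re^{-\ri(v^3/12+\zeta v)}\rd v=\frac\pi{\sqrt2}\Ai(\zeta)\big(\Bi(\zeta)+\ri\Ai(\zeta)\big).
\]
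We have $F(\zeta_0)=0$, and the Wronskian $\Ai\Bi'-\Ai'\Bi=1/\pi$ gives $F'(\zeta_0)=-1/\sqrt2$. So $\eta(\ell_q/k)^{1/2}F(\zeta)=-y+O(y^2/P)$, which proves \eqref{eq:near}.

\emph{The far part.} Now let $\rho:=|x-x'|\ge\ell$ and $v:=e-\omega(x')$. Direct differentiation gives
\[
\partial_{s'}(\rho+s')=\tfrac12|v|^2,\qquad\partial_{s'}v=\rho^{-1}\big(v-\tfrac12|v|^2e\big)+\kappa n .
\]
Where $|v|\ge1/P=\kappa_0\ell$, induction and \eqref{eq:kappa} give $|\partial_{s'}^jv|\lesssim|v|\ell^{-j}$. Insert the factor $1-\chi(Pk^{-\delta}|v|)$ in the integral defining $S^{\rm far}\phi(x)$. Each integration by parts in $s'$ then gains $(k|v|^2\ell)^{-1}\lesssim k^{-2\delta}$, so this part is $O(k^{-\infty})$. The remaining integrand is supported in $\cL(x)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:qm} using Lemma \ref{lem:one}}

It suffices to find $J\gtrsim M$ functions $\phi_q$, with mutual inner products $O(k^{-\infty})$, that satisfy
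\begin{equation}\label{eq:goal}
\|\eta S\phi_q+y\phi_q\|\lesssim k^{-\tau}|y|\,\|\phi_q\| .
\end{equation}
Indeed, \eqref{eq:sub} then gives $\|D'\phi_q\|\lesssim|y|^{1/2}\|\phi_q\|$, so \eqref{eq:goal} also bounds $(A-\ri y)\phi_q$. The restriction of $A-\ri y$ to the span of the $\phi_q$ thus has Hilbert--Schmidt norm $\lesssim J^{1/2}k^{-\tau}|y|$. At least half of its singular values are therefore $\lesssim k^{-\tau}|y|$.

\paragraph{Case 1: $|y|\le k^{1/3-\tau}$.}
Take $\kappa_0=1$ and $L=k^{-\tau}$, so that $P=1/\ell=k^{1/3}$. Work near a point of $\Gamma$ at maximal distance from the origin. There $\Gamma$ is curved and an inequality of the form \eqref{eq:exposed} holds. So $|e-\omega(x')|\ge|e\cdot n(x')|\gtrsim|x-x'|$ for $x'\in\supp\phi_q$, and $\cL(x)$ is empty. Since $|y|\ge k^{100\tau}$, \eqref{eq:near} gives \eqref{eq:goal}. Using parallel geodesics a distance $CW$ apart, we obtain $\gtrsim1/W\ge k^{1/2}\gtrsim M$ such functions with disjoint supports.

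\paragraph{Case 2: $|y|>k^{1/3-\tau}$.}
Choose $\kappa_0$ such that $P=|y|k^{2\tau}$. Then $k^{-1/2}\le\kappa_0\le k^{-3\tau}$. Put
\[
L:=\ell k^{16\tau},\qquad\Lambda:=\ell k^{40\tau},\qquad\Theta:=\kappa_0L=k^{16\tau}/P,\qquad R:=M/2 .
\]
Then $W=wk^{8\tau}$, $P\lesssim k^{-98\tau}R$, and $\Lambda\lesssim k^{-156\tau}R^2/k$.

\emph{Step 1: many geodesics have the required curvature.} Let
\[
G:=\big\{q\in T^1\Gamma:\ \kappa_0/2\le|\kappa_q(s)|\le\kappa_0\text{ for all }|s|\le2\Lambda\big\}.
\]
On a geodesic, consider a maximal interval $I$ on which $|\kappa_q|<\kappa_0$, and suppose that $\varphi_sq\in U(k,R)$ for some $s\in I$. Since $k/R^3<\kappa_0$, \eqref{eq:T} gives $R^2/k\le|I|\le T$. At the right endpoint of $I$ we have $|\kappa_q|=\kappa_0$. By \eqref{eq:LK}, applied on the final subinterval of length $k^{-\tau}|I|$, we have $|\kappa_q|\ge\kappa_0/2$ on a subinterval of length $\gtrsim k^{-\tau}|I|\gg\Lambda$. Summing over the intervals that meet $[0,T]$ gives
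\[
\int_{-T}^{2T}1_G(\varphi_sq)\rd s\gtrsim k^{-\tau}\int_0^T1_{U(k,R)}(\varphi_sq)\rd s .
\]
Integrating over $q$, and using $R<M$, we obtain
\begin{equation}\label{eq:G}
|G|\gtrsim k^{-\tau}R^3/k^2 .
\end{equation}

\emph{Step 2: control of the radiated field.} The field of a quasimode may graze a distant part of $\Gamma$. We show that a small rotation makes this harmless. Fix $q=(x_0,\omega_0)\in G$ and let $n_0:=n(x_0)$. For $|\vartheta|\le\Theta$, let $q_\vartheta=(x_0,\omega_\vartheta)$ be the rotation of $q$ through $\vartheta$ about $n_0$, and consider $\phi_{q_\vartheta}$. Since $\Theta+W=o(\kappa_0)$, in the coordinates of $q_\vartheta$ we have $|\kappa(s,t)|\sim\kappa_0$ for $|s|\le2\Lambda$ and $|t|\le W$. In particular \eqref{eq:hyp} holds.

Let $x'=x(s',t')\in\cL(x)$ and $\rho:=|x-x'|$. Suppose that $\rho\le\Lambda$. Then
\[
x'+\rho\,\omega(x')-x(s'+\rho,t')=\int_0^\rho(\rho-u)\,(\kappa n)(s'+u,t')\rd u
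\]
has length $\sim\kappa_0\rho^2$ and is within an angle $O(\rho)$ of the normal line at $x(s'+\rho,t')$. Hence
\[
\rho\,|e-\omega(x')|\ge\dist\big(x'+\rho\,\omega(x'),\Gamma\big)\gtrsim\kappa_0\rho^2 .
\]
This gives $|e-\omega(x')|\gtrsim k^{2\delta}/P$, contrary to the definition of $\cL(x)$. So $\rho>\Lambda$.

We have $W+\kappa_0L^2=o(\Lambda/P)$, and
\[
x'-x_0=s'\omega(x')+O(W+\kappa_0L^2),\qquad\omega(x')=\omega_\vartheta-n_0\int_0^{s'}\kappa_{q_\vartheta}+O(W+\kappa_0L^2).
\]
Consequently $|x-x_0|\sim\rho$, and
\[
\frac{x-x_0}{|x-x_0|}=\omega_\vartheta-n_0\int_0^{s'}\kappa_{q_\vartheta}+O(k^\delta/P).
\]
This relation has three consequences.
\begin{itemize}
\item Its $n_0$-component confines $s'$ to an interval of length $O(\ell k^\delta)$. So the integral in \eqref{eq:far} is $\lesssim W\ell k^\delta/|x-x_0|$.
\item For fixed $x$, its tangential component confines $\vartheta$ to an interval of length $O(k^\delta/P)$.
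\item The point $x$ lies in the cone with vertex $x_0$, axis $\omega_0$, and angle $O(\Theta)$. The part of $\Gamma$ in this cone with $|x-x_0|\sim r$ has area $\lesssim\Theta r^2$, since it is covered by $O(1/\Theta)$ balls of radius $\Theta r$.
\end{itemize}
Therefore
\[
\frac1{2\Theta}\int_{-\Theta}^{\Theta}k^2\|S^{\rm far}\phi_{q_\vartheta}\|^2\rd\vartheta\lesssim k^2(W\ell k^\delta)^2\,\frac{k^\delta}{P\Theta}\,\Theta\log k\lesssim k^{4\delta-8\tau}P^2\,LW .
\]
So for some $\vartheta$ we have $k\|S^{\rm far}\phi_{q_\vartheta}\|\lesssim k^{2\delta-2\tau}|y|\|\phi_{q_\vartheta}\|$. By \eqref{eq:near}, this function satisfies \eqref{eq:goal}. Call it $\phi^q$.

\emph{Step 3: counting.} The function $\phi^q$ is supported in a tube about $x_0+\R\omega_0$ of length $O(L)$ and radius $O(wk^{32\tau})$. On its support, $\nabla_\Gamma s=\omega_0+O(\Theta)$. Let $\tilde q=(\tilde x_0,\tilde\omega_0)\in G$.

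If $|\omega_0-\tilde\omega_0|\ge k^{17\tau}/P$, then the phase $k(s-\tilde s)$ in $(\phi^q,\phi^{\tilde q})$ has gradient $\gtrsim k^{17\tau}/w$. Its higher derivatives are $O(k)=O(w^{-2})$, and each derivative of the amplitude costs $O(1/w)$. So $(\phi^q,\phi^{\tilde q})=O(k^{-\infty})$.

If $|\omega_0-\tilde\omega_0|<k^{17\tau}/P$, then the supports are disjoint unless $\tilde x_0$ lies in a tube of length $O(L)$ and radius $O(wk^{33\tau})$. These exceptional $\tilde q$ form a set of measure
\[
\lesssim L\cdot wk^{33\tau}\cdot k^{17\tau}/P=k^{66\tau}P^2/k^2 .
\]
Select points of $G$ one at a time, discarding the exceptional set of each. By \eqref{eq:G}, this yields $\gtrsim k^{-67\tau}R^3/P^2\gtrsim M$ almost orthogonal functions $\phi^q$. This proves Lemma \ref{lem:qm}, and so completes the proof of Theorem \ref{thm:lower}. \qed

{\footnotesize
\begin{thebibliography}{99}
\bibitem{Ar} V.~I. Arnold. \emph{Catastrophe Theory}. Springer, 3rd edition, 1992.
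\bibitem{BGKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. \emph{Found. Comput. Math.}, 23, 2023.
\bibitem{BKMS} J.~Banks, A.~Kulkarni, S.~Mukherjee, and N.~Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. \emph{Comm. Pure Appl. Math.}, 74, 2021. arXiv:1906.11819.
\bibitem{BSW} D.~Baskin, E.~A. Spence, and J.~Wunsch. Sharp high-frequency estimates for the Helmholtz equation and applications to boundary integral equations. \emph{SIAM J. Math. Anal.}, 48, 2016. arXiv:1504.01037.
\bibitem{BGTy} B.~Beckermann, S.~A. Goreinov, and E.~E. Tyrtyshnikov. Some remarks on the Elman estimate for GMRES. \emph{SIAM J. Matrix Anal. Appl.}, 27, 2006.
\bibitem{Bu} N.~Burq. Smoothing effect for Schr\"odinger boundary value problems. \emph{Duke Math. J.}, 123, 2004.
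\bibitem{BGT} N.~Burq, P.~G\'erard, and N.~Tzvetkov. Restrictions of the Laplace--Beltrami eigenfunctions to submanifolds. \emph{Duke Math. J.}, 138, 2007.
\bibitem{CGLS} S.~N. Chandler-Wilde, I.~G. Graham, S.~Langdon, and E.~A. Spence. Numerical-asymptotic boundary integral methods in high-frequency acoustic scattering. \emph{Acta Numer.}, 21, 2012.
\bibitem{CM} S.~N. Chandler-Wilde and P.~Monk. Wave-number-explicit bounds in time-harmonic scattering. \emph{SIAM J. Math. Anal.}, 39, 2008.
\bibitem{CSGS} S.~N. Chandler-Wilde, E.~A. Spence, A.~Gibbs, and V.~P. Smyshlyaev. High-frequency bounds for the Helmholtz equation under parabolic trapping and applications in numerical analysis. \emph{SIAM J. Math. Anal.}, 52, 2020.
\bibitem{CHT} H.~Christianson, A.~Hassell, and J.~A. Toth. Exterior mass estimates and $L^2$-restriction bounds for Neumann data along hypersurfaces. \emph{Int. Math. Res. Not.}, 2015.
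\bibitem{Co} A.~Comech. Optimal regularity of Fourier integral operators with one-sided folds. \emph{Comm. Partial Differential Equations}, 24, 1999.
\bibitem{Ga} J.~Galkowski. Distribution of resonances in scattering by thin barriers. \emph{Mem. Amer. Math. Soc.}, 259, 2019.
\bibitem{GMS} J.~Galkowski, E.~H. M\"uller, and E.~A. Spence. Wavenumber-explicit analysis for the Helmholtz $h$-BEM: error estimates and iteration counts for the Dirichlet problem. \emph{Numer. Math.}, 142, 2019. arXiv:1608.01035.
\bibitem{GRS} J.~Galkowski, M.~Rachh, and E.~A. Spence. Helmholtz boundary integral methods and the pollution effect. arXiv:2507.22797.
\bibitem{GS} J.~Galkowski and E.~A. Spence. Does the Helmholtz boundary element method suffer from the pollution effect? \emph{SIAM Rev.}, 65, 2023. arXiv:2201.09721.
\bibitem{Gu} L.~Guth. A restriction estimate using polynomial partitioning. \emph{J. Amer. Math. Soc.}, 29, 2016.
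\bibitem{HT} X.~Han and M.~Tacy, with an appendix by J.~Galkowski. Sharp norm estimates of layer potentials and operators at high frequency. \emph{J. Funct. Anal.}, 269, 2015. arXiv:1403.6576.
\bibitem{MGSS} P.~Marchand, J.~Galkowski, A.~Spence, and E.~A. Spence. Applying GMRES to the Helmholtz equation with strong trapping: how does the number of iterations depend on the frequency? \emph{Adv. Comput. Math.}, 48, 2022. arXiv:2102.05367.
\bibitem{Ne} O.~Nevanlinna. \emph{Meromorphic Functions and Linear Algebra}. American Mathematical Society, 2003.
\bibitem{Ra} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Re} W.~H. Reid. Integral representations for products of Airy functions. \emph{Z. Angew. Math. Phys.}, 46, 1995.
\bibitem{SSZ} R.~Shah, N.~Srivastava, and E.~Zeng. Sparse pseudospectral shattering. arXiv:2411.19926.
\bibitem{SKS} E.~A. Spence, I.~V. Kamotski, and V.~P. Smyshlyaev. Coercivity of combined boundary integral equations in high-frequency scattering. \emph{Comm. Pure Appl. Math.}, 68, 2015.
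\bibitem{St} E.~M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{TZ} S.-H. Tang and M.~Zworski. From quasimodes to resonances. \emph{Math. Res. Lett.}, 5, 1998.
\end{thebibliography}}

\end{document}
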